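# Finite Termination and Sharp Complexity of Steepest Descent for Cheeger Cut Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresson, Laurent, Uminsky and von Brecht showed that their steepest descent algorithm for the $\ell_1$-relaxation of the Cheeger cut either converges or accumulates on a continuum of critical points. We prove that it always stops. On every connected weighted graph, for every step size and every choice of subgradients, the iterates reach an exact critical point after finitely many steps and stay there. We also determine how many steps are needed. Let $c$ be the step size and $\gamma$ the smallest relative gap between distinct Cheeger ratios. With the standard subgradient, the trajectory has length polynomial in the number $n$ of vertices, whatever the weights and the step size, and the algorithm takes at most $\mathrm{poly}(n)(1+1/(c\gamma))$ steps. With arbitrary subgradients, the length can be exponential and the bound becomes $\mathrm{poly}(n)(1/\gamma+1/(c\gamma^2))$. Both step counts are sharp up to the factor $\mathrm{poly}(n)$. Finally, a random choice of subgradients almost surely stops at a local minimum, although finding a local minimum is NP-hard.

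## 1 Introduction

Total variation clustering splits a data set in two by searching for a sparse, balanced cut of a similarity graph. Consider a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges and symmetric weights $w_{ij}\ge 0$. The Cheeger cut problem asks for a proper subset $S$ (that is, $S\neq\emptyset,V$) that minimizes the ratio

$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{b(S)},\qquad \mathrm{Cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad b(S)=\min(|S|,n-|S|).\tag{1}$$

Its exact $\ell_1$-relaxation [18, 10] minimizes

$$E(f)=\frac{T(f)}{B(f)},\qquad T(f)=\sum_{i<j}w_{ij}|f_i-f_j|,\qquad B(f)=\|f-\mathrm{med}(f)\mathbf 1\|_1\tag{2}$$

over non-constant $f\in\mathbb R^n$. Here $\mathrm{med}(f)$ is the $\lceil n/2\rceil$-th smallest entry of $f$. A function $f$ is a *critical point* if $E(f)v\in\partial T(f)$ for some $v\in\partial B(f)$.

Bresson, Laurent, Uminsky and von Brecht [5] introduced a steepest descent (SD) algorithm for (2). Their global convergence theorem [5, Theorem 2] states that all accumulation points are critical, and that the iterates either converge or accumulate on a continuum. It gives no rate. They also show that continua of critical points exist, even on three vertices.

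Statements about accumulation points are likewise available for the ratio cut [6], for the RatioDCA-prox family, which contains SD [11], and for a recent dual-norm power method [12]. Chang, Shao and Zhang [8] place SD in a framework of descent methods for the graph 1-Laplacian. The strongest general tool is the Kurdyka–Łojasiewicz inequality. It gives convergence of the whole sequence for several proximal methods for ratios [3, 4, 19], and linear rates for polyhedral data [19], with constants that depend on the instance. Finite termination is known for other schemes, such as the polyhedral DC algorithm [15] and the method of Shao and Yang [17], whose iterates can be confined to a finite set. The SD iterates are not confined in this way, and we know of no earlier termination theorem for them.

This paper proves that SD, unmodified, terminates, and finds its worst-case complexity. The answer depends on the step size $c$ and on the *gap*

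$$\gamma=\min\{1-\mathcal C(S)/\mathcal C(S') : \mathcal C(S)<\mathcal C(S')\},$$

with $\gamma=1$ if all ratios agree. If the weights are integers with sum $W$, clearing denominators gives $\gamma\ge 2/(nW)$. The answer also depends on how subgradients are chosen:

| Subgradient | Number of moving steps | Length of the trajectory |
|---|---|---|
| arbitrary | $O\big(n^{3/2}\log n\,(\frac1\gamma+\frac1{c\gamma^2})\big)$ | can be at least $2^{n/4}$ |
| standard [10, 5] | $O\big(n^{7/2}m\log^2 n\,(1+\frac1{c\gamma})\big)$ | $O(n^4m\log^2n)$ |

All implied constants are absolute. In each row the dependence on $c$ and $\gamma$ is sharp. We do not claim that the powers of $n$ are.

Section 2 collects estimates for a single step and shows that the Cheeger ratios of a graph occupy few scales. Section 3 deduces finite termination (Theorem 1). Section 4 proves the bounds for the standard subgradient (Theorem 2) by following individual level sets through the iteration. Section 5 gives the matching examples and shows that local minima are NP-hard to find.

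We now recall the algorithm. It starts from any $f^0$ with $\|f^0\|_2=1$ and $\mathrm{med}(f^0)=0$. Step $k$ is

$$\begin{aligned}
&\lambda_k=E(f^k),\qquad v^k\in\partial B(f^k),\\
&\hat h^k=\arg\min_u\Big\{T(u)+\frac{\lambda_k}{2c_k}\|u-f^k-c_kv^k\|_2^2\Big\},\\
&h^k=\hat h^k-\mathrm{med}(\hat h^k)\mathbf 1,\qquad f^{k+1}=h^k/\|h^k\|_2 .
\end{aligned}\tag{3}$$

We allow any step sizes $c_k\ge c>0$; the algorithm of [5] has $c_k=c$. As in the analysis of [5], the inner problem is solved exactly and no stopping test is applied.

When $f$ has median zero,

$$\partial B(f)=\Big\{v\in[-1,1]^n:\ \textstyle\sum_i v_i=0,\ \ v_i=\mathrm{sign}(f_i)\text{ whenever }f_i\ne0\Big\}.\tag{4}$$

**Definition 1 (Standard Subgradient).** Let $f$ have median zero, with $n^+$ positive, $n^-$ negative and $n^0\ge1$ zero entries. The *standard subgradient* is the element of (4) that equals $\alpha=(n^--n^+)/n^0$ at every zero of $f$.

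**Definition 2 (Moving Steps and Length).** Step $k$ is *null* if $f^{k+1}=f^k$, and *moving* otherwise. We write $N$ for the number of moving steps and $L=\sum_k\|f^{k+1}-f^k\|_2$ for the length of the trajectory.

## 2 Properties of the SD Step

Everything in this section holds for arbitrary subgradients. We measure a step by its residual and by its relative decrease of the energy:

$$r^k=\frac{\hat h^k-f^k}{c_k},\qquad \rho_k=\|r^k\|_2,\qquad \epsilon_k=1-\frac{\lambda_{k+1}}{\lambda_k},\qquad \theta_k=\max(\rho_k,\epsilon_k).$$

The optimality condition in (3) is

$$\lambda_k(v^k-r^k)\in\partial T(\hat h^k).\tag{5}$$

For a vector $y$ write $y(S)=\sum_{i\in S}y_i$. If $J$ is $T$ or $B$, then $y\in\partial J(f)$ exactly when $\langle y,u\rangle\le J(u)$ for all $u$, with equality at $u=f$. In particular $y(V)=0$. Hence $r^k(V)=0$, and so

$$|r^k(S)|\le\rho_k\,b(S)\qquad\text{for all }S\subseteq V.\tag{6}$$

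### 2.1 Monotonicity and Level Sets

The first lemma rests on the energy inequality of [5, Lemma 3], which we rederive.

**Lemma 1 (Monotonicity).** *Each step is well defined, and*

$$\rho_k\le\|v^k-y/\lambda_k\|_2\qquad\text{for all }y\in\partial T(f^k).\tag{7}$$

*Step $k$ is null if and only if $\lambda_kv^k\in\partial T(f^k)$, and then $\theta_k=0$. A moving step has $\rho_k>0$ and $\epsilon_k>0$, and it satisfies*

$$\min(1,c_k\theta_k)\le 2\sqrt n\,\frac{\epsilon_k}{\theta_k},\tag{8}$$

$$\|f^{k+1}-f^k\|_2\le3\sqrt n\,\min(1,c_k\rho_k).\tag{9}$$

*Proof.* We drop the index $k$. By (5) and the monotonicity of $\partial T$, we have $\langle\lambda(v-r)-y,r\rangle\ge0$. This gives (7).

Next, (5) gives $\lambda\langle v-r,f\rangle\le T(f)=\lambda\langle v,f\rangle$. Thus $\langle r,f\rangle\ge0$ and $\langle r,\hat h\rangle\ge c\rho^2$. Therefore

$$T(\hat h)=\lambda\langle v-r,\hat h\rangle\le\lambda\big(B(\hat h)-c\rho^2\big).$$

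A constant $\hat h$ would force $\rho=0$ and $\hat h=f$, which is impossible. So the step is well defined. Since $B(\hat h)\le\|\hat h\|_1\le\sqrt n(1+c\rho)$, we obtain

$$\epsilon\ \ge\ \frac{c\rho^2}{\sqrt n\,(1+c\rho)}\ \ge\ \frac{\rho\min(1,c\rho)}{2\sqrt n}.$$

It follows that the three conditions $\rho=0$, $f^{k+1}=f^k$ and $\epsilon=0$ are equivalent. By (5) and (7) they are also equivalent to $\lambda v\in\partial T(f)$. The last display gives (8) when $\theta=\rho$, and (8) is trivial when $\theta=\epsilon$.

Finally, $|\mathrm{med}(\hat h)|\le\|\hat h-f\|_\infty\le c\rho$ and $r\perp\mathbf 1$, so $\|h-f\|_2\le\sqrt{n+1}\,c\rho$. Normalizing $h$ at most doubles its distance from the unit vector $f$, and two unit vectors are at distance at most $2$. This proves (9). □

Deleting the null steps from a run leaves a finite or infinite run of the algorithm with the same $N$ and $L$. In the estimates below we therefore assume that every step is moving.

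A *level set* of $f$ is a set $\{f>t\}$ with $t\in\mathbb R$. Let $\lambda_k^-$ and $\lambda_k^+$ be the smallest and largest ratios of the proper level sets of $f^k$. The first part of the next lemma is a standard property of Lovász extensions [2].

**Lemma 2 (Level Sets).**

1. *We have $v^k(S)\le b(S)$ for all $S$. For any $g\in\mathbb R^n$, equality holds on all level sets of $g$ if and only if $v^k\in\partial B(g)$.*
2. *We have $\mathrm{Cut}(S)\ge\lambda_k(v^k(S)-r^k(S))$ for all $S$, with equality on the level sets of $f^{k+1}$.*
3. *We have $(1-\rho_k)\lambda_k\le\lambda_k^-\le\lambda_k\le\lambda_k^+$ and $\lambda_{k+1}^+\le(1+\rho_k)\lambda_k$.*

*Proof.* The coarea formulas read

$$T(g)=\int \mathrm{Cut}(\{g>t\})\,dt,\qquad B(g)=\int b(\{g>t\})\,dt.$$

Let $J$ be $T$ or $B$, and let $y$ be a subgradient of $J$ at any point. Then $y(S)\le J(\chi_S)$ for all $S$, and

$$J(g)-\langle y,g\rangle=\int\big[J(\chi_{\{g>t\}})-y(\{g>t\})\big]\,dt.$$

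Each level set occurs on an interval of positive length. So $y\in\partial J(g)$ exactly when the integrand vanishes identically. This proves statement 1. It also proves statement 2, by (5), because $\hat h^k$ and $f^{k+1}$ have the same level sets.

The coarea formulas express $\lambda_k$ as a weighted average of the ratios of the proper level sets of $f^k$, so $\lambda_k^-\le\lambda_k\le\lambda_k^+$. The other two inequalities follow from statements 1 and 2 and from (6), applied to the level sets of $f^k$ and of $f^{k+1}$ respectively. □

**Lemma 3 (No Three Small Steps).** *Among any three consecutive moving steps, at least one has $\theta_k\ge\gamma/3$.*

*Proof.* Suppose $\theta_k,\theta_{k+1},\theta_{k+2}<\gamma/3$. For $j=k+1$ and $j=k+2$, Lemma 2 gives

$$\frac{\lambda_j^-}{\lambda_j^+}\ge\frac{(1-\rho_j)(1-\epsilon_{j-1})}{1+\rho_{j-1}}>(1-\gamma/3)^3\ge1-\gamma .$$

By the definition of the gap, $\lambda_j^-=\lambda_j=\lambda_j^+$. Thus $\lambda_{k+1}>\lambda_{k+2}$ are both Cheeger ratios. This forces $\epsilon_{k+1}\ge\gamma$, a contradiction. □

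### 2.2 Scales of the Cheeger Ratios

A graph may have exponentially many distinct ratios. However, their distances from any fixed number take only polynomially many orders of magnitude.

**Definition 3 (Scales).** For $\mu\ge0$, let $q(\mu)$ be the number of intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$, that contain a number of the form $\mathcal C(S)-\mu$.

The second bound below adapts a lemma of Goemans that Radzik [16] used to analyze Newton's method for combinatorial ratios.

**Lemma 4 (Number of Scales).** *We have $q(0)=O(n\log n)$, and $q(\mu)=O(m\log n)$ for every $\mu\ge0$.*

*Proof.* A maximum spanning tree contains a heaviest edge $e$ of each cut. For that edge, $w_e\le\mathrm{Cut}(S)\le n\,b(S)\,w_e$. All ratios therefore lie in the $n-1$ intervals $[w_e/n,\,nw_e]$ given by the tree edges. This proves the first bound.

For $\mathcal C(S)>\mu$ put $t(S)=\lfloor n/b(S)\rfloor\,(\mathrm{Cut}(S)-\mu b(S))$. Then

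$$\tfrac n2(\mathcal C(S)-\mu)\le t(S)\le n(\mathcal C(S)-\mu).$$

Choose one set from every third interval counted by $q(\mu)$. This produces $p\ge q(\mu)/3$ positive numbers $t(S)$, each at most half of the previous one. Their $2^p$ subset sums are distinct.

On the other hand, each $t(S)$ is a combination of the $m$ weights and of $-\mu$ with coefficients in $\{0,\dots,n\}$. Hence $2^p\le(pn+1)^{m+1}$. Since $m\le n^2$, this gives $p=O(m\log n)$. □

**Lemma 5 (Summation over Scales).** *For every $\mu\ge0$,*

$$\sum_{k:\ \lambda_{k+1}\ge\mu}\frac{\lambda_k-\lambda_{k+1}}{(1+\rho_k)\lambda_k-\mu}\le3q(\mu)+1 .$$

*Proof.* Every term is at most $1$, and at most one term has $\lambda_{k+1}=\mu$. Group the others according to the interval $(2^{j-1},2^j]$ that contains $\lambda_{k+1}^+-\mu$. There are at most $q(\mu)$ groups.

By Lemma 2, the denominators in group $j$ exceed $2^{j-1}$. After the first step of this group the energy is at most $\mu+2^j$, so the remaining numerators add up to at most $2^j$. Each group therefore contributes at most $1+2$. □

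## 3 Finite Termination for Arbitrary Subgradients

Lemma 3 says that steps of size comparable to $\gamma$ keep occurring as long as the algorithm moves. Lemma 5 limits how many such steps there can be.

**Theorem 1 (Finite Termination of the SD Algorithm).** *For every starting point, all step sizes $c_k\ge c>0$ and every choice of subgradients, the sequence $\{f^k\}$ is eventually constant, and its final value is a critical point. The number of moving steps satisfies*

$$N=O\Big(n^{3/2}\log n\,\Big(\frac1\gamma+\frac1{c\gamma^2}\Big)\Big).$$

*Proof.* Lemmas 4 and 5 with $\mu=0$ give $\sum_k\epsilon_k/(1+\rho_k)=O(n\log n)$. If $0<\delta\le1$ and $\theta_k\ge\delta$, then $\delta(1+\rho_k)\le2\theta_k$. Hence

$$\sum_{k:\ \theta_k\ge\delta}\frac{\epsilon_k}{\theta_k}=O\Big(\frac{n\log n}{\delta}\Big).\tag{10}$$

By (8), each term of this sum is at least $\min(1,c\delta)/(2\sqrt n)$. The number of steps with $\theta_k\ge\delta$ is therefore $O(n^{3/2}\log n\,(\delta^{-1}+c^{-1}\delta^{-2}))$. Taking $\delta=\gamma/3$ and applying Lemma 3 gives the bound on $N$.

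All sufficiently late steps of the original run are thus null. By Lemma 1, the final value is critical. □

A critical point need not be a local minimum [5, Section 5.3]. The following criterion separates the two notions. Its necessity appears in the proof of [5, Lemma 7].

**Lemma 6 (Local Minima).** *A non-constant $f$ is a local minimum of $E$ if and only if $E(f)\,\partial B(f)\subseteq\partial T(f)$.*

*Proof.* Put $\lambda=E(f)$. Suppose $f$ is a local minimum and $v\in\partial B(f)$. Near $f$ we have $T-\lambda\langle v,\cdot\rangle\ge T-\lambda B\ge0$, with equality at $f$. By convexity, $\lambda v\in\partial T(f)$.

Conversely, suppose the inclusion holds. As $B$ is polyhedral, each $g$ near $f$ has $B(g)=\langle v,g\rangle$ for some $v\in\partial B(f)$. Then $T(g)\ge\lambda\langle v,g\rangle=\lambda B(g)$. □

Since Theorem 1 places no restriction on the subgradients, we may draw them at random. This device was used for DC programs in [14].

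**Corollary 1.** *Suppose each $v^k$ is drawn afresh, uniformly from the extreme points of $\partial B(f^k)$. Then almost surely the final value of $\{f^k\}$ is a local minimum of $E$.*

*Proof.* If $f^k$ is not a local minimum, Lemma 6 provides an extreme point $v$ with $\lambda_kv\notin\partial T(f^k)$. Only finitely many polytopes occur in (4). By Lemma 1, the step then moves with conditional probability at least a fixed positive constant. So the probability of remaining forever at such a point is zero. □

## 4 Polynomial Length for the Standard Subgradient

Estimate (10) deteriorates as $\delta\to0$. For the standard subgradient we show that the full sum $\sum_k\epsilon_k/\theta_k$ is bounded by a polynomial in $n$. The main point is that between two steps with small residuals and nearly equal energies, all iterates lie in one linear piece of $B$. To prove this we follow one level set at a time, in the spirit of Chambolle's treatment of mean curvature motion [7].

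**Definition 4 (Threads).** A *thread* is a sequence of level sets $S_k=\{f^k>t_k\}$ whose heights satisfy $t_{k+1}=(t_k-\mathrm{med}(\hat h^k))/\|h^k\|_2$. Its *defect* at step $k$ is $\Delta_k=b(S_{k+1})-v^k(S_{k+1})\ge0$.

The map $t_k\mapsto t_{k+1}$ is a bijection of $\mathbb R$, so every level set of every iterate belongs to a thread. The sets of a thread may be empty or equal to $V$.

**Lemma 7 (Descent along Threads).** *For every thread and all steps $p<l$,*

$$\sum_{k=p}^{l-1}\lambda_k\Delta_k\le\frac n2\big(\lambda_p\rho_p+\lambda_l\rho_l+\lambda_p-\lambda_l\big).$$

*Proof.* Put $G_k=\mathrm{Cut}(S_k)-\lambda_kb(S_k)$. Lemma 2 gives

$$G_k\ge-\lambda_kr^k(S_k),\tag{11}$$

$$\lambda_k\Delta_k=-\lambda_kr^k(S_{k+1})-G_{k+1}+(\lambda_k-\lambda_{k+1})\,b(S_{k+1}).\tag{12}$$

Now $S_k=\{f^k>t_k\}$ and $S_{k+1}=\{f^k+c_kr^k>t_k\}$. So $r^k$ is positive on $S_{k+1}\setminus S_k$ and negative on $S_k\setminus S_{k+1}$. It follows that $r^k(S_{k+1})\ge r^k(S_k)$. Together with (11) and (12), this yields

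$$\lambda_k\Delta_k\le G_k-G_{k+1}+\tfrac n2(\lambda_k-\lambda_{k+1}).$$

We use this inequality for $p<k<l$. For $k=p$ we use instead (12) and (6), which give

$$\lambda_p\Delta_p\le\tfrac n2\lambda_p\rho_p-G_{p+1}+\tfrac n2(\lambda_p-\lambda_{p+1}).$$

The sum telescopes, and $-G_l\le\frac n2\lambda_l\rho_l$ by (11) and (6). □

For the standard subgradient a small defect must vanish. This leads to an error bound with constant one. Set $\eta=1/(2n^2)$.

**Lemma 8 (Error Bound).** *Suppose the standard subgradient is used. Let $p<l$ be steps with $\rho_p,\rho_l\le\eta$ and $\lambda_p\le(1+\eta)\lambda_l$. Then*

$$\lambda_k-\lambda_l\le\rho_k\lambda_k\qquad\text{for all }p\le k<l .$$

*Proof.* Let $p\le k<l$. By Lemma 7, every thread has

$$\Delta_k\le\tfrac n2\big((1+\eta)\eta+2\eta\big)<2n\eta=1/n.$$

By Definition 1, $\Delta_k$ is an integer multiple of $1/n^0$, where $n^0\le n$ is the number of zeros of $f^k$. Thus $\Delta_k=0$ on every thread, and Lemma 2 shows that $v^k\in\partial B(f^{k+1})$.

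The standard subgradient lies in the relative interior of the polytope (4). This is clear if $|\alpha|<1$, and if $|\alpha|=1$ the polytope is a single point. On $\partial B(f^k)$ the linear function $v\mapsto\langle v,f^{k+1}\rangle$ is at most $B(f^{k+1})$, and it attains this value at the relative interior point $v^k$. It is therefore constant on $\partial B(f^k)$. We conclude that

$$\partial B(f^p)\subseteq\partial B(f^{p+1})\subseteq\dots\subseteq\partial B(f^l).$$

Choose a proper level set $S$ of $f^l$ with $\mathcal C(S)\le\lambda_l$. Since $v^k\in\partial B(f^l)$, we have $v^k(S)=b(S)$. Lemma 2 and (6) now give $\lambda_l\ge\mathcal C(S)\ge(1-\rho_k)\lambda_k$. □

**Theorem 2 (Complexity of the SD Algorithm).** *Suppose the standard subgradient is used, with any starting point and any step sizes $c_k\ge c>0$. Put $Q=n^{7/2}m\log^2n$. Then:*

1. *The trajectory has length $L=O(\sqrt n\,Q)$, independently of the weights and the step sizes.*
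2. *For every $\delta>0$, at most $O(Q(1+\frac1{c\delta}))$ steps have $\theta_k\ge\delta$, independently of the weights.*
3. *We have $N=O(Q(1+\frac1{c\gamma}))$. The iterate $f^N$ is a critical point, and $f^k=f^N$ for all $k\ge N$.*

*Proof.* We first show that

$$\sum_k\frac{\epsilon_k}{\theta_k}=O(n^3m\log^2n).\tag{13}$$

Call a step *slow* if $\theta_k<\eta$. By (10), the other steps contribute $O(n^3\log n)$.

Divide the energy axis into windows $[(1+\eta)^i,(1+\eta)^{i+1})$, $i\in\mathbb Z$. By Lemma 2, a slow step has $\lambda_k^-\le\lambda_k\le2\lambda_k^-$. Its energy $\lambda_k$ thus lies in one of $q(0)$ intervals of the form $(2^{j-1},2^{j+1}]$, and each of these meets $O(n^2)$ windows. By Lemma 4, only $O(n^3\log n)$ windows contain the energy of a slow step.

Fix such a window, and let $p\le l$ be its first and last slow steps. A last one exists by Theorem 1. For $p\le k<l$, Lemma 8 gives $(1+\rho_k)\lambda_k-\lambda_l\le2\rho_k\lambda_k$, and hence

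$$\frac{\epsilon_k}{\theta_k}\le\frac{\lambda_k-\lambda_{k+1}}{\rho_k\lambda_k}\le2\,\frac{\lambda_k-\lambda_{k+1}}{(1+\rho_k)\lambda_k-\lambda_l}.$$

Apply Lemma 5 with $\mu=\lambda_l$, and bound the term $k=l$ by $1$. The slow steps of the window contribute at most $6q(\lambda_l)+3=O(m\log n)$. Summing over the windows proves (13).

By (8) and (13), $\sum_k\min(1,c_k\theta_k)=O(Q)$. Statement 2 is immediate, and statement 1 follows from (9). Taking $\delta=\gamma/3$ and applying Lemma 3 gives the bound on $N$. Finally, the condition for a null step in Lemma 1 now depends only on $f^k$. So all steps after the first null step are null. □

Only statement 3 involves the weights, and increasing step sizes make that dependence logarithmic. The theorem also controls stopping tests based on the decrease of the energy.

**Corollary 2.** *Suppose the standard subgradient is used.*

1. *If the weights are integers with sum $W$, then $N=O(Q(1+nW/c))$. In particular, for fixed $c$, SD stops in polynomially many steps on unweighted graphs.*
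2. *If $c_k=2^k$, then $N\le\log_2(1/\gamma)+O(Q)$.*
3. *For every $\tau>0$, at most $O(Q(1+1/\sqrt{c\tau}))$ steps have $\epsilon_k\ge\tau$.*

*Proof.* For the first statement use $\gamma\ge2/(nW)$. For the second, apply Theorem 2 from step $\lceil\log_2(1/\gamma)\rceil$ onward. For the third, Theorem 2 counts the steps with $\theta_k\ge\sqrt{\tau/c}$. Every other step with $\epsilon_k\ge\tau$ contributes at least $\sqrt{c\tau}$ to (13). □

## 5 Limits Imposed by the Energy Landscape

This section shows that the dependence on $c$ and $\gamma$ in Theorems 1 and 2 is optimal. We state the results first and then prove them. The step size is constant, $c_k=c$, throughout.

### 5.1 Lower Bounds

Two nested cuts with nearly equal ratios span a nearly flat region of the energy. SD needs many steps to cross it.

**Theorem 3 (Sharpness of Theorem 2).** *For $0<\gamma\le1/3$, the path on three vertices with $w_{12}=1$ and $w_{23}=1-\gamma$ has gap $\gamma$. Start SD at $(1,0,-1)/\sqrt2$. For every $c>0$ and every choice of subgradients, $N\ge1/(24c\gamma)$. Moreover, $\rho_k\ge\gamma$ for all $k<1/(24c\gamma)-1$.*

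Thus the factors $1/(c\delta)$ and $1/(c\gamma)$ in Theorem 2 are both necessary. In particular, no bound on $N$ can depend on $n$ and $c$ alone.

A poor choice of subgradients can send the algorithm through exponentially many such regions.

**Theorem 4 (Sharpness of Theorem 1).** *Let $a\ge1$ be an integer, $n=4a$ and $M=2^{a+4}$. There is a graph on $n$ vertices with integer weights and $M\le1/\gamma\le n^3M$ on which, for every $c>0$, some run of SD has*

$$L\ge2^{n/4}\qquad\text{and}\qquad N\ge\frac M{16}\max\Big(1,\frac M{8c}\Big).$$

Here $n\le4\log_2(1/\gamma)$, so this matches Theorem 1 up to a power of $\log(1/\gamma)$. It also shows that Theorem 2 fails for arbitrary subgradients.

Corollary 1 gives no polynomial bound on the number of null steps spent waiting at a saddle. The last theorem indicates why none should be expected.

**Theorem 5 (Hardness of Local Minima).** *Given a connected graph with rational weights, it is NP-hard, under Turing reductions, to find a local minimum of $E$.*

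For an analogous statement about quadratic programs, see [1].

### 5.2 Proofs of the Lower Bounds

*Proof of Theorem 3.* The ratios are $1-\gamma$, $1$ and $2-\gamma$, so the gap is $\gamma$. On the open set $U=\{f_1>f_2>f_3\}$ the functions $B$ and $T$ are linear, with gradients $v=(1,0,-1)$ and $y=(1,-\gamma,\gamma-1)$. For $f\in U$ we have $\lambda=E(f)\in(1-\gamma,1)$ and

$$v-y/\lambda=(\lambda-1,\ \gamma,\ 1-\gamma-\lambda)/\lambda .$$

The norm of this vector lies between $\gamma$ and $\sqrt2\gamma/\lambda\le3\gamma/\sqrt2$. So $U$ contains no critical point. By (7) and (9), a step that starts in $U$ has length at most $12c\gamma$.

By Theorem 1 there is a first $K$ with $f^K\notin U$. The distance from $f^0$ to the complement of $U$ is $1/2$, so $N\ge K\ge1/(24c\gamma)$. For $k<K-1$ we have $\hat h^k\in U$. Then (5) gives $r^k=v-y/\lambda_k$, and hence $\rho_k\ge\gamma$. □

*Proof of Theorem 4.* The vertices are the triples $x=(i,\beta,\sigma)$ with $1\le i\le a$ and $\beta,\sigma\in\{0,1\}$. Put $\phi_x=\beta2^i$ if $i>1$, and $\phi_x=2\beta+\sigma$ if $i=1$. Join every pair of vertices with weight

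$$w_{xx'}=M+\phi_x+\phi_{x'}\in[M,5M/4].$$

For $0\le j<2^{a+1}$ with binary expansion $j=\sigma+\sum_{i=1}^a\beta_i2^i$, let $A_j=\{(i,\beta_i,\sigma):1\le i\le a\}$. Then $|A_j|=a$ and $\phi(A_j)=j$, so

$$\mathcal C(A_j)=3aM+\phi(V)+2j .$$

This gives $\gamma\le1/M$, while $\gamma\ge2/(nW)$ gives $1/\gamma\le n^3M$. The sets $A_j$ and $A_{j-1}$ are disjoint, because they use different values of $\sigma$.

Fix $j\ge1$. Write $A=A_j$, $A'=A_{j-1}$ and $Z=V\setminus(A\cup A')$, and call these three sets blocks. Consider an iterate

$$f=s\chi_A-t\chi_{A'},\qquad s>0,\quad t\ge0,\tag{14}$$

and choose $v=\chi_A-\chi_{A'}\in\partial B(f)$. The energy $\lambda=E(f)$ lies between $\mathcal C(A')$ and $\mathcal C(A)=\mathcal C(A')+2$, and $\lambda\ge3aM$. We claim that the step moves, that it has length at most $8c/M$, and that it produces $s'\chi_A-t'\chi_{A'}$ with $s'\ge0$ and $t'>0$.

Recall that $\partial T(u)$ consists of the net outflows $y_x=\sum_{x'}\xi_{xx'}$ of antisymmetric flows $\xi$ with $|\xi_{xx'}|\le w_{xx'}$ and with $\xi_{xx'}=w_{xx'}$ whenever $u_x>u_{x'}$. For $\omega\in[0,1]$, send the flow $w_{xx'}$ along each edge from $A\cup Z$ to $A'$, and the flow $\omega w_{xx'}$ along each edge from $A$ to $Z$. Let $d_x$ be the resulting net outflow at $x$.

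Two vertices of the same block $X$ satisfy $|d_x-d_{x'}|\le3aM/4\le|X|M$. We may therefore put $\xi_{xx'}=(d_{x'}-d_x)/|X|$ inside $X$. The total outflow $y^\omega$ then equals the mean of $d$ on each block, and it depends continuously on $\omega$. Its values satisfy

$$y^\omega_{A'}=-\mathcal C(A'),\qquad y^1_A=\mathcal C(A),\qquad y^1_Z=-1,\qquad y^0_A\le\tfrac54aM<\lambda,\qquad y^0_Z>0 .$$

Put $u^\omega=f+c(v-y^\omega/\lambda)$. If $y^\omega\in\partial T(u^\omega)$, then $u^\omega$ satisfies the optimality condition in (3), so $\hat h=u^\omega$. The values above give

$$u^\omega_{A'}\le-t,\qquad u^1_Z>0,\qquad u^0_A>0>u^0_Z .$$

If $u^1_A\ge u^1_Z$, then $y^1\in\partial T(u^1)$ and $\hat h=u^1$. Otherwise, by continuity, some $\omega$ has $u^\omega_A=u^\omega_Z$. The entries of $u^\omega$ add up to $a(s-t)$, so this common value is at least $s/3>0$. Hence $y^\omega\in\partial T(u^\omega)$ and $\hat h=u^\omega$.

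In both cases $\hat h_A\ge\hat h_Z>0\ge\hat h_{A'}$. Since $f$ vanishes on $Z$, the step moves. Since the median of $\hat h$ is $\hat h_Z$, the next iterate has the stated form. Finally, $y^1\in\partial T(f)$, and each entry of $v-y^1/\lambda$ has absolute value at most $2/(3aM)$. By (7) and (9), the step has length at most $2nc/(aM)=8c/M$. This proves the claim.

Start at $\chi_A/\sqrt a$ and keep this choice of $v$ while $s>0$. By Theorem 1 the iterates cannot have the form (14) forever, so they reach $-\chi_{A'}/\sqrt a$. This passage covers a distance of at least $\sqrt2$ and takes at least $\max(1,M/(8c))$ steps.

The same argument applies with all signs reversed, because $T$ and $B$ are even and the median is still the value on $Z$. We can therefore chain the passages for $j=2^{a+1}-1,\dots,1$. There are at least $2^a=M/16$ of them. □

*Proof of Theorem 5.* Computing $\lambda^*=\min_S\mathcal C(S)$ for a connected graph $G$ with integer weights is NP-hard [13]. As $\lambda^*$ is a fraction with denominator at most $n$, bisection recovers it from polynomially many comparisons with rationals whose reduced denominators exceed $n$. It thus suffices to decide whether $\lambda^*>2\kappa$ for a given rational $\kappa>0$ with $2\kappa\ne\lambda^*$.

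Form $G'$ by attaching a new leaf $i'$ to every vertex $i$ of $G$. The edge to $1'$ has weight $\kappa$, and the other new edges have weight $2n\kappa$. Let $f$ be any local minimum of $E$ on $G'$. We show that $\lambda^*>2\kappa$ if and only if $f$ is constant away from $1'$.

Suppose $\lambda^*>2\kappa$. Since $G'$ has $2n$ vertices, $\partial B(f)$ contains a vector $v$ with all entries $\pm1$. By Lemma 6, $E(f)v\in\partial T(f)$. The entry at $1'$ then gives $E(f)\le\kappa$.

The set $\{1'\}$ and its complement have ratio $\kappa$. Consider any other proper subset of the vertices of $G'$. If its cut contains a new edge of weight $2n\kappa$, its ratio is at least $2\kappa$. If not, it meets $V$ in a proper subset $S$, and its ratio is at least

$$\frac{\mathrm{Cut}_G(S)+e\kappa}{2b_G(S)+e}>\kappa,$$

where $e\in\{0,1\}$ records whether the edge to $1'$ is cut. Now $E(f)\le\kappa$ is an average, with positive weights, of the ratios of the proper level sets of $f$. Each of them must therefore be $\{1'\}$ or its complement. So $f$ is constant away from $1'$.

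Conversely, suppose $f$ is constant away from $1'$. By the invariances of $E$ we may take $f=\chi_{\{1'\}}$, so that $E(f)=\kappa$. Let $S'$ be any proper subset of the vertices of $G'$ that contains $1'$. Choose a set $H$ of $n$ vertices with $1'\in H$ and with $H\subseteq S'$ or $S'\subseteq H$. Then $v=2\chi_H-\mathbf 1$ belongs to $\partial B(f)$ and satisfies $v(S')=b(S')$. Lemma 6 gives $\mathrm{Cut}(S')\ge\kappa\,b(S')$.

By complementation, all ratios of $G'$ are at least $\kappa$. An optimal set of $G$ together with its leaves has ratio $\lambda^*/2$ in $G'$. Hence $\lambda^*\ge2\kappa$, and equality was excluded. □
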